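# Two sharp thresholds for semi-supervised binary tensor regression

Claude

*Autonomous unpublished manuscript*

Consider a logistic tensor model in which one mode, of length $N$ and rank $r$, has no features. The other modes have $T$ cells in total and a fixed number of Gaussian features each. For bounded, nondegenerate coefficients, we determine how well the feature-side subspace can be estimated. The parametric rate $(NT)^{-1/2}$ holds until $r\log\log N/T$ reaches an explicit entropy. Once this ratio reaches $\log 2$, the minimax error stalls at $\exp(-2^{(1+o(1))T/r})$.

## 1 Preliminaries

Write $|\cdot|$ for the Euclidean norm and $\Pi_W$ for the orthogonal projection onto a subspace $W$. Put $\operatorname{dist}(W,W')=\|\Pi_W-\Pi_{W'}\|_F$. A *brick* is a rectangular parallelepiped in any position and orientation.

Let $\Omega=[d_1]\times\cdots\times[d_L]$, $T=|\Omega|$ and $d=\min_k d_k$. A *$k$-box* is a product of $L$ sets of size $k$ inside $\Omega$. "With very high probability" (w.v.h.p.) means that the failure probability is $O(d^{-A})$ for every $A$. Constants $c,C>0$ may change between lines and never depend on $N$ or the $d_k$. We always take $d$ large.

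**Property 1 (Polynomials).** *Let $q$ be a nonzero polynomial of degree at most $m$ on $\mathbb R^n$.*

1. *[Wongkew, 1993] For a ball $B$ of radius $R$, the $u$-neighborhood of $\{q=0\}\cap B$ has volume at most $C_n\sum_{j=1}^n(mu)^jR^{n-j}$.*
2. *[Brudnyi and Ganzburg, 1973] If $E$ is a measurable subset of a convex body $V$, then $\sup_V|q|\le(4n\operatorname{vol}V/\operatorname{vol}E)^m\sup_E|q|$.*
3. *[Carbery and Wright, 2001] Under the standard Gaussian law, $\mathbb P(|q|\le u\|q\|_{L^2})\le Cmu^{1/m}$.*

Let $\mathbb A$ be a finite alphabet. A family $\mathcal F\subset\mathbb A^\Omega$ *shatters* $S\subset\Omega$ if there are patterns $f_0,f_1$ on $S$, different in every cell, such that each cellwise choice between them extends to a member of $\mathcal F$.

**Property 2 (Shattering).**

1. *[Haussler and Long, 1995] If $\mathcal F$ shatters no set larger than $n$, then $|\mathcal F|\le\sum_{i\le n}\binom Ti|\mathbb A|^{2i}$.*
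2. *[Erdős, 1964] For fixed $c,k,L$ and large $d$, every subset of $\Omega$ of size at least $cT$ contains a $k$-box.*

*Hence, for fixed $\delta$ and $k$, every family of size at least $e^{\delta T}/2$ shatters a $k$-box.*

## 2 Results

We study the semi-supervised model in Remark 1(3) of the sketch *Binary tensor regression with multi-mode features*, cited below as [Sketch]. The response $\mathcal Y\in\{0,1\}^{d_1\times\cdots\times d_L\times N}$ has independent entries given the features $\boldsymbol X_k\in\mathbb R^{d_k\times p_k}$, and

$$\operatorname{logit}(\mathbb E\mathcal Y)=\mathcal B\times_1\boldsymbol X_1\times_2\cdots\times_L\boldsymbol X_L. \tag{1}$$

Put $p=\prod_kp_k$. Let $b_1,\dots,b_N\in\mathbb R^p$ be the vectorized slices of $\mathcal B$ along the last mode. Their span $W(\mathcal B)$ records which feature interactions drive the response, and it determines the Tucker subspaces of all $L$ supervised modes. For $1\le r<p$, define

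$$\mathcal P=\Big\{\mathcal B:\ \|\mathcal B\|_\infty\le\alpha,\ \dim W(\mathcal B)=r,\ \frac1N\sum_jb_jb_j^\top\succeq\gamma\,\Pi_{W(\mathcal B)}\Big\},$$

$$\operatorname{Risk}_N=\inf_{\hat W}\sup_{\mathcal B\in\mathcal P}\mathbb E\operatorname{dist}(\hat W,W(\mathcal B)).$$

The risk is conditional on the features, so the worst $\mathcal B$ may depend on them.

**Remark 1.** For fixed $p$, the bound stated in Theorem 1 of [Sketch] reads $\|\hat{\mathcal B}-\mathcal B\|_F^2/N\lesssim1/T$ in model (1). This gives subspace error $O(T^{-1/2})$, however large $N$ is. The Frobenius bounds of [Hu, Lee and Wang, 2022] and [Han, Willett and Zhang, 2022] have the same order here. We ask how far a long unsupervised mode can reduce this error.

**Assumption 1 (Gaussian features).** *The $\boldsymbol X_k$ are independent, with i.i.d. $N(0,1)$ entries. The numbers $L\ge1$, $p_k$, $r$, $\alpha$ and $\gamma$ are fixed, $d\to\infty$, and $T\le d^{C_0}$ for a fixed $C_0$.*

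For $\omega\in\Omega$, let $x_\omega\in\mathbb R^p$ be the Kronecker product of the rows $\omega_1,\dots,\omega_L$ of $\boldsymbol X_1,\dots,\boldsymbol X_L$. Let $\mathsf H(\theta)$ be the entropy, in nats, of a Bernoulli variable with logit $\theta$. Define

$$h(b)=\mathbb E\,\mathsf H(\langle b,x_\omega\rangle),\qquad h_\alpha=\min_{\|b\|_\infty\le\alpha}h(b)\in(0,\log2),\qquad\rho=\frac{r\log\log N}{T}.$$

**Example 1 (One supervised mode).** If $L=1$, then $h_\alpha=\mathbb E\,\mathsf H(\alpha\sqrt p\,g)$ with $g\sim N(0,1)$.

**Theorem 1 (Main result).** *There is $\gamma_0>0$, depending only on $(p_k)$, $r$ and $\alpha$, with the following property. Suppose Assumption 1 holds with $0<\gamma\le\gamma_0$, and fix $\varepsilon>0$. Then w.v.h.p. over the features, the following hold for all $N\ge\max(r,3)$ simultaneously.*

*(a) If $\rho\le h_\alpha-\varepsilon$, then*
$$\frac c{\sqrt{NT}}\le\operatorname{Risk}_N\le\frac C{\sqrt{NT}}.$$

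*(b) If $h_\alpha+\varepsilon\le\rho\le\log2-\varepsilon$, then*
$$\frac{(\log N)^c}{\sqrt N}\le\operatorname{Risk}_N\le\frac{(\log N)^C}{\sqrt N}.$$

*(c) If $\rho\ge\log2$, then*
$$\exp\big(-e^{(\log2+\varepsilon)T/r}\big)\le\operatorname{Risk}_N\le\exp\big(-e^{(\log2-\varepsilon)T/r}\big).$$

**Remark 2 (The thresholds).** The parametric rate has its threshold at $T=(r/h_\alpha)\log\log N$. The rate $N^{-1/2}$, up to logarithms, has its threshold at $T=r\log_2\log N$. The floor in (c) comes from exact non-identifiability: Lemma 3 constructs slice distributions on two different subspaces that generate the same response law. The floor is governed by $T=\prod_kd_k$, although the features contain only $O(\sum_kd_k)$ independent numbers.

**Remark 3 (Earlier work).** The $b_j$ are incidental parameters in the sense of [Neyman and Scott, 1948], and the closest results concern panel data.

- Conditional likelihood removes such parameters when distinct outcomes share a sufficient statistic [Rasch, 1960; Dano, Honoré and Weidner, 2025]. With Gaussian features and a fixed subspace, almost surely no two outcomes do.
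- Orthogonalization of fixed order $q$ gives parametric rates when $N=o(T^q)$ [Bonhomme, Jochmans and Weidner, 2026].
- [Dhaene and Weidner, 2023] iterate bias correction indefinitely. For average effects, [Beyhum, Dhaene, Pakel and Weidner, 2026] obtain a bias that is exponentially small in $T$.
- [Cui and Xu, 2026] prove non-identifiability and asymptotic identifiability for models with flexible latent distributions.

The bias bounds just listed are polynomial or exponential in $T$, whereas Theorem 1 allows $N$ to be doubly exponential. We know of no earlier result locating either threshold.

Our estimating function is a local version of the projected score [Small and McLeish, 1989; Waterman and Lindsay, 1996]. Lemma 4 borrows from [Shmerkin, 2014] the idea of convolving a well-spread measure with one that has Fourier decay.

**Remark 4 (Scope).** The class $\mathcal P$ restricts only the rank of the last mode. The upper bounds pass to subclasses with further Tucker constraints. The exponents $c$ and $C$ in (b) are not matched. The theorem is information-theoretic and makes no claim about computation or growing $p$.

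## 3 Proofs

We may assume $\varepsilon<\min(h_\alpha,1/2)$. Put $\beta=\alpha\sqrt p$ and $z(y)=\sum_\omega y_\omega x_\omega$. A response slice with coefficient $b$ has law

$$P_b(y)=e^{\langle b,z(y)\rangle}/Z(b),\qquad y\in\{0,1\}^\Omega.$$

Write $E_b$ for its expectation and $P_G=\int P_b\,dG(b)$. Given an $r$-dimensional subspace $W$, decompose $z=s+t$ and $b=v+w$, with $s,v\in W$ and $t,w\in W^\perp$.

Let $\Omega_1=\prod_k[\lceil\varepsilon d_k/20\rceil]$, so that $cT\le|\Omega_1|\le\varepsilon T/10$. The following hold w.v.h.p., uniformly in $|b|\le\beta+1$.

- **(F1)** $\sum_\omega|x_\omega|^j\le CT$ for $j=1,2,3$. Hence $|z(y)|\le CT$, $1\le Z(b)\le e^{CT}$, $P_b(y)\ge e^{-CT}$ and $E_b|z-E_bz|^4\le CT^2$.
- **(F2)** $\sum_{\omega\in\Omega_1}x_\omega x_\omega^\top1\{|x_\omega|\le C\}\succeq cT\boldsymbol I$. Hence $cT\boldsymbol I\preceq\operatorname{Cov}_b(z)\preceq CT\boldsymbol I$.
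- **(F3)** The entropy of $P_b$ is $T(h(b)+o(1))$. The variable $-\log P_b(y)$ differs from this entropy by more than $\eta T$ with $P_b$-probability at most $2e^{-c\eta^2T}$. The same concentration holds for every marginal of $P_b$.

Indeed, the sums in (F1) are products of sums of i.i.d. variables with all moments. The first claims of (F2) and (F3) follow from the bounded differences inequality over the feature rows, with a net in $b$. The remaining concentration claims follow from Hoeffding's inequality.

**Proof of Theorem 1.** *Upper bounds.* Part (a) is Lemma 1. With $m=\lceil e^{(\log2-\varepsilon)T/r}\rceil$, Lemma 2 gives

$$\operatorname{Risk}_N\le e^{CT}(N^{-1/2}+e^{-2m}). \tag{2}$$

In (b), we have $m\ge\log N$ and $T\asymp\log\log N$, so (2) gives the claim. In (c), $\log N\ge4m$, so (2) is at most $e^{-m}$.

*Lower bounds.* The function $h$ is invariant under signed permutations of the coordinates in each mode. The orbit of a nonzero tensor under this group spans $\mathbb R^p$: combinations of sign changes isolate an entry, and permutations move it anywhere. So there are linearly independent minimizers $v_1,\dots,v_r$ of $h$ on $\{\|b\|_\infty\le\alpha\}$.

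Let $W_0$ be their span and $\lambda_0$ the $r$-th eigenvalue of $r^{-1}\sum_iv_iv_i^\top$. Set $\gamma_0=\lambda_0/8$ and $\eta=\varepsilon/(5r)$. Choose $r$ small, disjoint, congruent closed cubes in $W_0$, one near each $v_i$, so that:

- on each cube, $\|v\|_\infty<\alpha$ and $h(v)\le h_\alpha+\eta/2$;
- the uniform law $G$ on their union has second moment $\succeq(\lambda_0/2)\Pi_{W_0}$.

Fix a linear map $J:W_0\to W_0^\perp$ of norm one. Let $G_\tau$ and $W_\tau$ be the images of $G$ and $W_0$ under $v\mapsto v+\tau Jv$. For small $\tau$, $\operatorname{dist}(W_0,W_\tau)\ge c\tau$.

For (a), let the $b_j$ cycle through the cube centers, and compare them with $b_j+\tau Jb_j$. Both tensors lie in $\mathcal P$, and the Kullback–Leibler divergence is at most $CNT\tau^2$. Le Cam's method with $\tau=c/\sqrt{NT}$ gives the bound.

For (b) and (c), draw the slices independently, either from $G_\tau$ or from the law $G'\ge G/2$ on $W_0$ supplied by Lemma 3. By Chebyshev's inequality, each prior gives $\mathcal P$ mass at least $1-C/N$. Le Cam's method therefore yields $\operatorname{Risk}_N\ge c\tau$ whenever $N\chi^2(P_{G'}\|P_{G_\tau})=o(1)$.

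In (b), use Lemma 3 with $\mathsf h=h_\alpha$ and $\tau=e^{c'T}/\sqrt N$ for a small $c'>0$. This $\tau$ is allowed because $\log N\ge e^{(h_\alpha+\varepsilon)T/r}$. In (c), use $\mathsf h=\log2$ and the largest allowed $\tau$. ∎

Lemmas 1–3 contain the statistical arguments. They rest on Lemmas 4–7, which describe the subset sums $z(y)$.

**Lemma 1 (Parametric rate).** *Let $m=\lceil e^{(h_\alpha-\varepsilon)T/r}\rceil$. W.v.h.p., $\operatorname{Risk}_N\le C/\sqrt{NT}$ whenever $\log N\le m$.*

*Proof.* Write $W^*=W(\mathcal B)$, and let $y_1,\dots,y_N$ be the response slices.

*A pilot estimator.* By (F1) and (F2), $b\mapsto E_bz/T$ is a diffeomorphism onto an open set. Its inverse has bounded first and second derivatives on the image of $\{|b|\le\beta+1\}$. A smooth cutoff thus gives a function $F$ on $\mathbb R^p$, with bounded first and second derivatives, such that $F(E_bz/T)=bb^\top$ for $|b|\le\beta$.

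The statistic $F(z/T)$ has bias and variance $O(1/T)$. Let $\hat W_0$ be the leading $r$-dimensional eigenspace of $N^{-1}\sum_jF(z(y_j)/T)$. The Davis–Kahan theorem gives

$$\operatorname{dist}(\hat W_0,W^*)\le C_1/T+\zeta,\qquad\mathbb E\zeta^2\le C/(NT). \tag{3}$$

This settles the case $N\le T$. Assume from now on that $N>T$.

*An estimating function.* Given $W$, partition it into cubes $Q$ of side $1/T$, with centers $s_Q$. Let $\mathcal V_W$ consist of the functions $y\mapsto q(s(y))$, where $q$ is a polynomial of degree at most $m$ on each cube. Let $\tilde t$ be the residual from projecting each coordinate of $t$ onto $\mathcal V_W$, using counting measure on $\{0,1\}^\Omega$.

On $\{s\in Q\}$, let $\hat v$ minimize $|E_{v'}s-s_Q|$ over $v'\in W$ with $|v'|\le\beta$. Define

$$\phi_W=\tilde t\,\hat v^\top/T,\qquad\Phi(W)=N^{-1}\sum_j\phi_W(y_j).$$

Take $v\in W$ with $|v|\le\beta$. By (F1) and (F2), $E_v|\hat v-v|^4\le C/T^2$. On $\{s\in Q\}$, $P_v(y)$ is proportional to $e^{\langle v,s-s_Q\rangle}=1+O(1/T)$. The projection acts separately on each cube, and $\mathcal V_W$ contains the constants. Therefore

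$$E_v|\tilde t|^2\le CT,\qquad E_v\tilde t(t-E_vt)^\top=E_v\tilde t\tilde t^\top+O(1).$$

Expanding $e^{\langle v,s-s_Q\rangle}$ to degree $m$ and using orthogonality also gives $\|E_v\phi_W\|_F\le e^{-m}$.

Now suppose $\operatorname{dist}(W,W^*)\le6C_1/T$, and let $b=v+w$ be one of the $b_j$. Then $|w|\le C/T$, so $P_b/P_v$ is bounded. This ratio equals $1+\langle w,t-E_vt\rangle$ plus a remainder of $L^2(P_v)$ norm $O(T|w|^2)=O(|w|)$. Put $V(v)=E_v\tilde t\tilde t^\top/T$. Hölder's inequality gives

$$E_b\phi_W=V(v)wv^\top+O\big(|w|/\sqrt T+e^{-m}\big),\qquad E_b\|\phi_W\|_F^2\le C/T.$$

Since $h(v)\ge h_\alpha-o(1)$, Lemma 4 shows that $V(v)\succeq c\,\Pi_{W^\perp}$.

The subspace $W^*$ is the graph of a linear map $M:W\to W^\perp$ with $\|M\|_F\asymp\operatorname{dist}(W,W^*)$. Writing $b_j=v_j+w_j$, we have $w_j=Mv_j$. Hence

$$\Big\langle N^{-1}\sum_jV(v_j)w_jv_j^\top,\,M\Big\rangle=N^{-1}\sum_jw_j^\top V(v_j)w_j\ge c\|M\|_F^2.$$

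It follows that

$$c\operatorname{dist}(W,W^*)-Ce^{-m}\le\|\mathbb E\Phi(W)\|_F\le C\operatorname{dist}(W,W^*)+Ce^{-m}, \tag{4}$$

and $\mathbb E\|\Phi(W)-\mathbb E\Phi(W)\|_F^2\le C/(NT)$.

*Refinement.* Put $e_k=2^{1-k}C_1/T$. For a small constant $\kappa$, fix a maximal $\kappa e_k$-separated set $\mathcal N_k$ of $r$-dimensional subspaces. Let $\hat W_{k+1}$ minimize $\|\Phi\|_F$ over the members of $\mathcal N_k$ within $2e_k$ of $\hat W_k$. Stop when $e_k\le1/(\kappa\sqrt{NT})$. Until then, $e^{-m}\le1/N\le\kappa e_k$.

Only $O(1)$ members of $\mathcal N_k$ lie within $3e_k$ of $W^*$. Say that step $k$ fails if one of them has $\|\Phi-\mathbb E\Phi\|_F>\kappa e_k$. This has probability at most $C/(NTe_k^2)$. If $\operatorname{dist}(\hat W_k,W^*)\le e_k$ and step $k$ does not fail, then (4) gives $\operatorname{dist}(\hat W_{k+1},W^*)\le C\kappa e_k\le e_{k+1}$.

If the pilot is within $e_0$ of $W^*$ and the first failure is at step $k$, the final error is at most $5e_k$. If the pilot is not within $e_0$, then (3) bounds the final error by $10\zeta$. The expected error is therefore at most

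$$\frac C{\sqrt{NT}}+\sum_k\frac C{NTe_k}\le\frac{C'}{\sqrt{NT}}.\qquad∎$$

**Lemma 2 (Stability).** *Let $m=\lceil e^{(\log2-\varepsilon)T/r}\rceil$ and $\bar P_{\mathcal B}=N^{-1}\sum_jP_{b_j}$. W.v.h.p., for all $N$ and all $\mathcal B,\mathcal B'\in\mathcal P$,*

$$\operatorname{dist}(W(\mathcal B),W(\mathcal B'))\le e^{CT}\big(\|\bar P_{\mathcal B}-\bar P_{\mathcal B'}\|_1+e^{-2m}\big).$$

*Consequently, (2) holds.*

*Proof.* Let $W=W(\mathcal B)$ and $\ell=1/\lceil e^{\varepsilon T/(10p)}\rceil$. We will choose a large constant $D$, and then a small constant $\delta$.

By the pigeonhole principle, some cube $Q\subset\mathbb R^p$ of side $\ell$, aligned with $W\oplus W^\perp$, has $P_0(z\in Q)\ge T^{-C}\ell^p$. Call its center $z_0$. Divide $Q$ into bricks with sides $\ell^3/m$ along $W$ and $\ell^2$ along $W^\perp$.

Each brick has volume at least $\ell^{3p}m^{-r}\ge2^{-T}$. By (6), with $b=0$, $a=2^{-T}$ and $R=e^{2T}$, its mass is at most $2e^{2\delta T}$ times its volume. So at least a fraction $\theta=e^{-3\delta T}$ of the bricks contain a point $z(y)$.

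We claim that every $F=q(s)+g(s,t)$, with $\deg q\le m$ and $\deg g\le D$, satisfies

$$\|\Pi_{W^\perp}\nabla^2F(z_0)\|_F\le C\ell^{-3}\max_{z(y)\in Q}|F(z(y))|. \tag{5}$$

Suppose the maximum is at most one. Rescale $Q$ to the centered unit cube, and move $g(s,0)$ into $q$. It suffices to show that $M=\sup_Q|g|$ is at most $1/\ell$. We may assume $M\ge1$, so that $|q|\le2M$ at the points $z(y)\in Q$.

If $q$ is nonconstant, discard the bricks that meet a level set $\{q=j\ell M\}$ with integer $|j|\le3/\ell$. By Property 1(1), their total volume is at most $C\ell\le\theta/2$. On each remaining occupied brick, $q$ varies by at most $\ell M$ and $g$ by at most $C\ell M$. Thus $|F|\le1+C\ell M$ on a set $E$ of volume at least $\theta/2$.

By Cauchy–Schwarz, the triples $(s,t,t')$ with $(s,t),(s,t')\in E$ have volume at least $\theta^2/4$. Apply Property 1(2) to $F(s,t)-F(s,t')=g(s,t)-g(s,t')$. Since $g(s,0)=0$, it gives

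$$M\le C\theta^{-2D}(1+\ell M).$$

For small $\delta$ we have $C\theta^{-2D}\ell\le1/2$, which proves (5).

By (5) and the Hahn–Banach theorem, there is a matrix-valued function $\psi$, supported on $\{z(y)\in Q\}$, such that for all these $F$,

$$\sum_y\psi(y)F(z(y))=\Pi_{W^\perp}\nabla^2F(z_0),\qquad\sum_y\|\psi(y)\|_F\le C\ell^{-3}.$$

For $|b|\le\beta$, expand $e^{\langle v,z-z_0\rangle}$ to degree $m$, and $e^{\langle b,z-z_0\rangle}-e^{\langle v,z-z_0\rangle}$ to degree $D$. This gives

$$E_b\psi=\pi(b)\big[wb^\top+O(e^{-2m}+\ell^{D-2}|w|)\big],\qquad\pi(b)=e^{\langle b,z_0\rangle}/Z(b).$$

Here $e^{-C_2T}\le\pi(b)\le e^{C_2T}$, with $C_2$ independent of $D$. Choose $D$ so that $\ell^{D-2}\le e^{-3C_2T}$.

Let $\Delta=\operatorname{dist}(W,W(\mathcal B'))$. Under $\bar P_{\mathcal B}$, the mean of $\psi$ is $O(e^{C_2T-2m})$. Under $\bar P_{\mathcal B'}$, it is

$$\Pi_{W^\perp}\Sigma+O(e^{C_2T-2m}+e^{-2C_2T}\Delta),\qquad\Sigma=N^{-1}\sum_j\pi(b_j')b_j'b_j'^\top.$$

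Since $\Sigma$ has range $W(\mathcal B')$ and nonzero eigenvalues at least $\gamma e^{-C_2T}$, we have $\|\Pi_{W^\perp}\Sigma\|_F\ge ce^{-C_2T}\Delta$. Subtracting the two means proves the stability bound.

Finally, the empirical law $\hat P$ of the response slices satisfies $\mathbb E\|\hat P-\bar P_{\mathcal B}\|_1\le\sqrt{2^T/N}$. Minimizing $\|\hat P-\bar P_{\mathcal B'}\|_1$ over $\mathcal B'\in\mathcal P$ gives (2). ∎

**Lemma 3 (Indistinguishable subspaces).** *Take $G$ and $G_\tau$ from the proof of Theorem 1, and let $\mathsf h\in\{h_\alpha,\log2\}$. W.v.h.p., for every $0<\tau\le\exp(-e^{(\mathsf h+\varepsilon/2)T/r})$, there is a probability law $G'\ge G/2$ on the support of $G$ such that:*

- *if $\mathsf h=h_\alpha$, then $\chi^2(P_{G'}\|P_{G_\tau})\le\tau^2e^{-cT}$;*
- *if $\mathsf h=\log2$, then $P_{G'}=P_{G_\tau}$.*

*Proof.* Put $s_y=\Pi_{W_0}z(y)$, $R=e^{(\mathsf h+\eta)T/r}$ and $n_0=e^{\eta T}$, where $\eta=\varepsilon/(5r)$.

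For $y\ne y'$, the form $\langle v_1,z(y-y')\rangle$ is a polynomial of degree $L$ in the features, with variance $|v_1|^2|y-y'|^2$. Property 1(3) and a union bound show that w.v.h.p. $|s_y-s_{y'}|\ge e^{-CT}$ for all such pairs.

Call $y'\ne y$ a *neighbor* of $y$ if $|s_y-s_{y'}|\le1/R$. Let $\mathcal S$ be the set of outcomes with at most $n_0$ neighbors. Suppose $P_v(y)\ge R^{-r}$ for some $v\in W_0$ with $|v|\le\beta$. Each neighbor of $y$ has $P_v$-probability within a factor of two of $P_v(y)$. By (7), with $a=2P_v(y)$ and $\delta=\eta/4$, there are at most $2R^\delta+4e^{\delta T}\le n_0$ neighbors.

If $\mathsf h=\log2$, taking $v=0$ shows that $\mathcal S^c$ is empty. If $\mathsf h=h_\alpha$, then (F3) gives $P_G(\mathcal S^c)\le e^{-cT}$.

*Interpolation.* Let $u=1/(RT^2)$ and $n=\lceil T^4Rn_0\rceil$, and let $\mathsf T_n$ be the Chebyshev polynomial. For $y\in\mathcal S$, define

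$$q_y(s)=\frac{\mathsf T_n(1+u^2-|s-s_y|^2/T^4)}{\mathsf T_n(1+u^2)}\prod_{y'\text{ neighbor of }y}\frac{|s-s_{y'}|^2}{|s_y-s_{y'}|^2}.$$

This equals one at $s_y$ and vanishes at its neighbors. At any other $s_{y'}$, the Chebyshev numerator has modulus at most one and the product is at most $e^{CTn_0}$. Since $\mathsf T_n(1+u^2)\ge e^{nu/2}/2$, we obtain $|q_y(s_{y'})|\le e^{-T^2}$. The degree of $q_y$ is at most $m=\lceil T^5Rn_0\rceil$, and its absolute coefficients sum to at most $e^{CTm}$.

Let $\kappa$ be a convolution of $m+2$ uniform densities on cubes of side $c/m$, translated into the support of $G$. Its derivatives of order at most $m$ are continuous and bounded by $(Cm)^{m+r}\le e^{CTm}$. Set

$$K(y)=\int e^{\langle v,s_y\rangle}\kappa(v)\,dv,\qquad g_y(v)=\frac{Z(v)\,[q_y(-\nabla)\kappa](v)}{K(y)}.$$

Then $e^{-CT}\le K(y)\le e^{CT}$ and $\|g_y\|_\infty\le e^{CTm}$. Integration by parts gives

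$$\int P_v(y')g_y(v)\,dv=q_y(s_{y'})K(y')/K(y).$$

This is one if $y'=y$, and has modulus at most $e^{-T^2/2}$ otherwise.

*Matching the laws.* The difference $f=P_{G_\tau}-P_G$ satisfies $|f|\le CT\tau P_G$. By a Neumann series, there is $g=\sum_{y\in\mathcal S}c_yg_y$, with $\sum|c_y|\le CT\tau$, such that

$$\mathsf e=\int P_v\,g(v)\,dv-f$$

vanishes on $\mathcal S$. Off $\mathcal S$, (F1) gives $|\mathsf e|\le CT\tau P_G$. Thus $\iota=\int g=\sum_y\mathsf e(y)$ satisfies $|\iota|\le CT\tau P_G(\mathcal S^c)$.

The assumption on $\tau$ implies $\tau\le e^{-T^2m}$, so $\|g\|_\infty=o(1)$. Hence $G'=(1-\iota)G+g\,dv$ is a probability law with $G'\ge G/2$. Since $P_{G'}-P_{G_\tau}=\mathsf e-\iota P_G$,

$$\chi^2(P_{G'}\|P_{G_\tau})\le CT^2\tau^2P_G(\mathcal S^c).$$

Both conclusions follow. ∎

**Lemma 4 (Information survives projection).** *Take $m$ and $\mathcal V_W$ from Lemma 1. W.v.h.p.,*

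$$E_v(\langle u,z\rangle-q(s))^2\ge cT$$

*for all $r$-dimensional $W$, unit $u\in W^\perp$, $q(s)\in\mathcal V_W$, and $v\in W$ with $|v|\le\beta$ and $h(v)\ge h_\alpha-\varepsilon/10$.*

*Proof.* Put $R=e^{(h_\alpha-\varepsilon/2)T/r}$, $a=e^{-(h_\alpha-\varepsilon/3)T}$ and $\Omega'=\Omega\setminus\Omega_1$. Under $P_v$, let $\mu_1$ be the law of $z(y1_{\Omega_1})$. Let $\mu_2$ be the law of $z(y1_{\Omega'})$, restricted to patterns on $\Omega'$ that have probability at most $a$.

The marginal on $\Omega'$ has entropy at least $(h_\alpha-\varepsilon/4)T$. By (F3), $\mu=\mu_1*\mu_2$ is therefore the law of $z$ with mass $o(1)$ removed.

*Fourier estimate.* Choose $\delta<\min(\varepsilon/6,c_1)$, with $c_1$ from Lemma 6. Then $ae^{\delta T}\le R^{-r}$. For $e^{\sqrt d}\le R'\le R$ and $|\lambda|\le1$, Gaussian weighting and (7) give

$$\int_{\xi\in W,\,|\xi|\le R'}|\hat\mu_2(\xi+\lambda u)|^2d\xi\le CR'^r\iint e^{-R'^2|s-s'|^2/2}\,d\mu_2\,d\mu_2\le CR'^\delta.$$

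Combine this with Lemma 6 on dyadic shells. For $|\xi|\le e^{\sqrt d}$, use $|\hat\mu_2|\le1$ instead. We obtain

$$\int_{\xi\in W,\,|\xi|\le R}|\hat\mu(\xi+\lambda u)|^2d\xi\le CT^{-r/2}e^{-cT\lambda^2}+e^{-cd}.$$

Let $\zeta$ be an independent random vector in $W$, with a fixed law whose characteristic function is supported in the unit ball. Put $s^*=s+\zeta/R$. Let $f_\lambda$ be the density of $s^*$ under the complex measure $e^{i\lambda\langle u,z\rangle}\mu$. Then $|f_\lambda|\le f_0$, and Plancherel's theorem gives

$$\|f_\lambda\|_2^2\le CT^{-r/2}\big(e^{-cT\lambda^2}+o(1)\big).$$

By Chebyshev's inequality, $f_0$ has mass at most $1/8$ outside some ball of radius $C\sqrt T$. Cauchy–Schwarz on this ball gives $\|f_\lambda\|_1\le1/4$ for $\lambda=\Lambda/\sqrt T$, where $\Lambda$ is a large constant.

*Removing the smoothing.* Let $\bar q$ be $q$ clipped to $[-T^2,T^2]$. By (F1), clipping cannot increase $|\langle u,z\rangle-q(s)|$.

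Suppose $|\zeta|\le T$ and $|\bar q(s)-\bar q(s^*)|>1$. Then $s^*$ lies within $T/R$ of a cube boundary, or of a level set $\{q=j\}$ of a nonconstant piece, with integer $|j|\le T^2$. Only $T^C$ cubes are relevant. By Property 1(1), these neighborhoods have total volume at most $T^Cm/R=o(1)$. As $\|f_0\|_2\le C$, they have probability $o(1)$. Also $\mathbb P(|\zeta|>T)=o(1)$. Consequently,

$$\big|E_ve^{i\lambda(\langle u,z\rangle-\bar q(s))}\big|\le\|f_\lambda\|_1+\lambda+o(1)\le1/2.$$

The inequality $1-\cos x\le x^2/2$ now gives $E_v(\langle u,z\rangle-\bar q(s))^2\ge T/\Lambda^2$. ∎

**Lemma 5 (Uniform spreading).** *Fix $\delta>0$ and a deterministic set $\Omega'\subset\Omega$. Let $\nu_{b,a}$ be the law of $y1_{\Omega'}$ under $P_b$, with all atoms larger than $a$ removed. W.v.h.p., for all $|b|\le\beta$, $a>0$ and $R\in[e^{\sqrt d},e^{2T}]$,*

$$\nu_{b,a}(z\in Q)\le R^\delta\operatorname{vol}Q+ae^{\delta T} \tag{6}$$

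*for every brick $Q$ with sides in $[1/R,R]$. Also, for every $r$-dimensional $W$ and every $s_0\in W$,*

$$\nu_{b,a}(|\Pi_Wz-s_0|\le1/R)\le R^{\delta-r}+ae^{\delta T}. \tag{7}$$

*Proof.* The measure depends on the features, so we first decouple it from them. Write

$$\boldsymbol X_k=\boldsymbol X_k^0+\sigma\boldsymbol\Gamma_k,\qquad\sigma=T^{-2}, \tag{8}$$

where $\boldsymbol X_k^0$ and $\boldsymbol\Gamma_k$ are independent Gaussian matrices with entry variances $1-\sigma^2$ and $1$. W.v.h.p., $\sum_\omega|x_\omega-x_\omega^0|\le1$. Replacing $\boldsymbol X$ by $\boldsymbol X^0$ and moving $b$ by at most $1/T$ therefore changes each outcome probability by a bounded factor.

Condition on $\boldsymbol X^0$. Apply Lemma 7, with $\delta/2$, to the measures $\nu_{b,a}$ computed from $\boldsymbol X^0$, while $z$ is still computed from $\boldsymbol X$. Let $b$ range over a $1/T$-net, and let $\log a$ and $\log R$ range over integers of size $O(T)$. A union bound over these $T^C$ choices proves (6), which is trivial for the remaining values of $a$.

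For (7), apply (6) with a smaller $\delta$ to a brick with sides $2/R$ along $W$ and $T^2$ along $W^\perp$. ∎

**Lemma 6 (Fourier decay).** *There are $c_0,c_1>0$ such that w.v.h.p., for all $|b|\le\beta$, the law $\mu_1$ of $z(y1_{\Omega_1})$ under $P_b$ satisfies*

$$|\hat\mu_1(\xi)|^2\le\begin{cases}e^{-c_1T|\xi|^2},&|\xi|\le c_0,\\ e^{-c_1d}\,|\xi|^{-c_1},&c_0\le|\xi|\le e^T.\end{cases}$$

*Proof.* The product formula gives $|\hat\mu_1(\xi)|^2\le e^{-S(\xi)}$, where

$$S(\xi)=\sum_{\omega\in\Omega_1}e^{-\beta|x_\omega|}\sin^2(\langle\xi,x_\omega\rangle/2).$$

The first case follows from (F2). Since $S$ is $CT$-Lipschitz, it suffices to treat the second case on a lattice of mesh $T^{-2}$.

The diagonal cells $(i,\dots,i)$ contribute at least $cd$ i.i.d. bounded terms. Their means are bounded below uniformly over $|\xi|\ge c_0/2$. This holds because the characteristic function $\chi$ in (9) is continuous, is less than one away from zero, and vanishes at infinity. Hoeffding's inequality and a union bound give $S(\xi)\ge cd$ for $c_0\le|\xi|\le e^{c'd}$.

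It remains to prove $S(\xi)\ge c\log R$ for $R=|\xi|\in[e^{c'd}/2,2e^T]$. Condition on $\boldsymbol X^0$ in (8). W.v.h.p., $\Omega_1$ contains a product set $\Omega_2$, with sides at least $cd_k$, on which the rows of every $\boldsymbol X_k^0$ are bounded. So it suffices to bound from below

$$S_2=\sum_{\omega\in\Omega_2}\sin^2(\langle\xi,x_\omega\rangle/2).$$

Let $\Delta_\omega$, for $\omega\in\Omega_2$, be independent sums of $n$ independent steps. Each step equals $1$ or $-1$ with probability $1/8$ each, and is zero otherwise. The atoms of $\Delta_\omega$ are at most $C/\sqrt n$, and

$$e^{-nS_2}\le\prod_{\omega\in\Omega_2}\big(1-\tfrac12\sin^2(\langle\xi,x_\omega\rangle/2)\big)^n=\mathbb E_\Delta e^{i\langle\xi,z(\Delta)\rangle}.$$

Relabel the modes so that the first side of $\Omega_2$, of length $d'$, is the longest. Let $\xi'$ be a largest row of the mode-one unfolding of $\xi$. Let $z'$ be the analogue of $z(\Delta)$ for one mode-one slice of $\Delta$ and the other $L-1$ feature matrices. Integrating over $\boldsymbol\Gamma_1$ gives

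$$\mathbb Ee^{-nS_2}\le\mathbb E\,U^{d'},\qquad U=\mathbb E_\Delta\exp(-\sigma^2\langle\xi',z'\rangle^2/2).$$

Put $A=p+3$ and $\delta=1/(8p)$. Gaussian moment bounds give $\max_\Delta|z'|\le R^\delta$, except with probability $R^{-A}$. Apply Lemma 7 in order $L-1$ to the centered brick with side $2R^{-1/2}$ along $\xi'$ and other sides $2R^\delta$. Except with probability $2R^{-A}$,

$$U\le R^{-1/4}+(C/\sqrt n)^{|\Omega_2|/d'},$$

where $C$ does not depend on $n$. For $L=1$ this bound is immediate, because $z'$ is an integer.

Since $|\Omega_2|\ge cT$ and $R\le2e^T$, a large constant $n$ gives $\mathbb Ee^{-nS_2}\le3R^{-A}$. Hence $\mathbb P(S_2\le n^{-1}\log R)\le3R^{1-A}$. Summing over the lattice completes the proof. ∎

**Lemma 7 (Kronecker subset sums).** *Fix a finite $\mathbb A\subset\mathbb Z$ and $\delta,A>0$. Let $\boldsymbol X_k=\boldsymbol X_k^0+\sigma\boldsymbol\Gamma_k$, where the $\boldsymbol X_k^0$ are deterministic, the $\boldsymbol\Gamma_k$ are independent standard Gaussian matrices, and $d^{-C}\le\sigma\le1$. Let $\nu$ be a deterministic measure on $\mathbb A^\Omega$, with mass at most one and atoms at most $a$. Let $R\ge e^{\sqrt d}$. With probability at least $1-R^{-A}$,*

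$$\nu(z\in Q)\le R^\delta\operatorname{vol}Q+ae^{\delta T}$$

*for all bricks $Q$ with sides in $[1/R,R]$.*

*Proof.* For independent standard Gaussian vectors $g_k\in\mathbb R^{p_k}$,

$$0\le\chi(\xi):=\mathbb Ee^{i\langle\xi,\,g_1\otimes\cdots\otimes g_L\rangle}\le C(1+|\xi|)^{-1/2}. \tag{9}$$

To see this, integrate over $g_1$ and use $e^{-u^2/2}\le u^{-1/2}$. Then apply $\mathbb E|Mg|^{-1/2}\le C\|M\|_F^{-1/2}$ in each remaining mode.

Fix a large integer $n$, and put $k_0=2^{L+1}(p+1)$ and $k=nk_0$. Split the diagonal of each $k$-box into sets $D_1,\dots,D_n$ of size $k_0$. Call a tuple $(y_0,\dots,y_n)$ *good* if, on some $k$-box, the restriction of $y_l-y_0$ has support exactly $D_l$ for every $l\ge1$.

*Good tuples have bounded density.* Fix a good tuple and its box, and condition on the feature rows outside the box. The remaining Gaussian rows form $L$ independent blocks, one for each mode. In the phase $\Psi=\sum_l\langle\xi_l,z(y_l-y_0)\rangle$, the part that involves all $L$ blocks is

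$$\sigma^L\sum_l\sum_{\omega\in D_l}(y_l-y_0)_\omega\langle\xi_l,g_\omega\rangle,$$

where $g_\omega$ is the Kronecker product of the corresponding Gaussian rows.

Apply Cauchy–Schwarz once in each block. This bounds $|\mathbb Ee^{i\Psi}|^{2^L}$ by $\mathbb Ee^{i\Psi'}$, where $\Psi'$ is the alternating sum of $\Psi$ over two independent copies of every block. Every term that misses a block cancels in $\Psi'$. Distinct diagonal cells use disjoint rows, so

$$|\mathbb Ee^{i\Psi}|^{2^L}\le\prod_l\prod_{\omega\in D_l}\chi\big(2^{L/2}\sigma^L(y_l-y_0)_\omega\,\xi_l\big).$$

By (9), $|\mathbb Ee^{i\Psi}|\le C\prod_l(1+\sigma^L|\xi_l|)^{-p-1}$. Fourier inversion shows that $(z(y_l-y_0))_{l\le n}$ has density at most $T^C$ on $\mathbb R^{pn}$.

*Good tuples are frequent.* Let $\nu'$ be any probability law on $\mathbb A^\Omega$ with atoms at most $e^{-\delta T}$. Call a pattern on a $k$-box *rare* if its $\nu'$-probability is below $(2T^k|\mathbb A|^{k^L})^{-1}$. There are at most $T^k$ boxes, so the outcomes with no rare pattern have mass at least $1/2$. They therefore number at least $e^{\delta T}/2$.

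By Property 2, these outcomes shatter a $k$-box, say with patterns $f_0$ and $f_1$. Prescribe $f_0$ for $y_0$ on this box. For $y_l$, prescribe $f_1$ on $D_l$ and $f_0$ on the rest of the box. None of these patterns is rare. Hence $n+1$ independent draws from $\nu'$ form a good tuple with probability at least $T^{-C}$.

*Counting.* Fix a centered brick $Q_0$ of volume $V\ge R^{-p}$. Let $U$ be the $\nu^{\otimes(n+1)}$-mass of the good tuples with $z(y_l-y_0)\in2Q_0$ for all $l$. The density bound gives $\mathbb EU\le T^CV^n$.

Suppose some translate of $Q_0$ has $\nu$-mass greater than $\max(R^{\delta/2}V,\,ae^{\delta T})$. Apply the previous step to the normalized restriction of $\nu$ to this translate. It gives

$$U\ge T^{-C}(R^{\delta/2}V)^{n+1}\ge T^{-C}R^{\delta n/2-p}V^n.$$

By Markov's inequality, this event has probability at most $T^CR^{p-\delta n/2}$.

Finally, take dyadic side lengths and a net of orientations with mesh $cR^{-2}$. This produces $R^{C_p}$ centered bricks, where $C_p$ depends only on $p$. Every brick in the statement lies in a translate of one of them, with volume larger by a factor of at most $4^p$. Choose $n$ large and take a union bound, using $T^C\le R$. ∎
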